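# More Factors, Larger Coresets: Tight Bounds for Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feldman and Tassa gave coresets for rank-one Non-negative Matrix Factorization (NMF) whose size does not depend on the dimensions of the $n\times d$ input, and asked for provable guarantees in higher rank. We determine how far such data reduction extends when both factors must be non-negative.

Rank $k\le2$ admits relative-error coresets of polylogarithmic size, for polynomially bounded integer inputs. For every fixed $k$ with $3\le k<d$, any finite approximation ratio requires a coreset of $\Omega(n)$ rows. It also requires $\Omega(n/\ell)$ bits from any randomized streaming algorithm with $\ell$ passes. This holds already for $n\times4$ matrices.

We then allow an additive error $\eta\|A\|_F^2$ on top of a fixed ratio $1+\varepsilon$. For fixed $k\ge3$, $d\ge k^2$ and large $n$, the optimal coreset size is
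$$\eta^{-(k-2)/(k+2)},$$
up to a factor $O(\log^3(2/\eta))$. The upper bound is independent of $n$ and $d$. For distances to any fixed power $z\ge1$, the optimal exponent is $(k-2)/(k-2+2z)$.

## 1. INTRODUCTION

NMF describes each row of a data matrix as a mixture of a few non-negative parts, as when documents are explained by topics. When there are too many rows to store, it is natural to keep a small weighted sample and to factor only the sample.

Feldman and Tassa [9] analyze this approach for $k=1$. For larger $k$ they propose running the algorithm of Arora et al. [3] on their coreset, and they experiment with a standard NMF solver. We show that, starting at $k=3$, no small subset of rows supports a relative-error guarantee. We also find the price of the natural weaker guarantee.

### 1.1 Problem Statement

**Non-negative factorization.** Fix $k\ge1$ and $z\ge1$. Hidden constants depend only on $k$ and $z$. For a non-negative $k\times d$ matrix $H$, let $\mathrm{cone}(H)=\{\lambda H:\lambda\ge0\}$. For a non-negative matrix $A$ with rows $a_1,\dots,a_n$, define
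$$\mathrm{cost}(A,H)=\sum_i \mathrm{dist}(a_i,\mathrm{cone}(H))^z,\qquad \mathrm{mass}(A)=\sum_i\|a_i\|^z .$$
Let $\mathrm{opt}(A)=\min_H\mathrm{cost}(A,H)$. For $z=2$ this is $\min_{W,H\ge0}\|A-WH\|_F^2$. We call $H$ an *$(\alpha,\eta)$-approximation* if
$$\mathrm{cost}(A,H)\le\alpha\cdot\mathrm{opt}(A)+\eta\cdot\mathrm{mass}(A).$$
Relative error is the case $\eta=0$.

For $k=1$ this is the NMF objective of [9]. Their $(L,k,z)$-subspace problem generalizes it differently, by measuring distances to the linear span of $H$. We measure distances to the cone, as NMF solvers do.

**Coresets.** A *weak $(\alpha,\eta)$-coreset* is a weighted subset $C$ of the rows such that every optimal $H$ for $C$ is an $(\alpha,\eta)$-approximation for $A$. Giving a row weight $w$ is the same as scaling it by $w^{1/z}$. Put
$$\Lambda(A,H)=\mathrm{cost}(A,H)+\eta\cdot\mathrm{mass}(A).$$
A *strong $(\varepsilon,\eta)$-coreset* satisfies
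$$|\mathrm{cost}(C,H)-\mathrm{cost}(A,H)|\le\varepsilon\Lambda(A,H)\quad\text{for all }H\ge0. \tag{1}$$
For $\varepsilon\le1/3$, two applications of (1) show that it is a weak $(1+3\varepsilon,\eta)$-coreset.

**Streaming.** An algorithm reads the rows in $\ell$ passes and must succeed with probability $2/3$. Its memory is the number of bits that it carries between rows. Running time is unrestricted.

### 1.2 Related Work

**Coresets.** For distances to subspaces, relative-error coresets of size independent of $n$ and $d$ are now known in every rank; see [22, 13] for the latest bounds. They do not preserve distances to cones. For NMF with $z=2$, the sampling bounds of Maurer and Pontil [14] give a purely additive error $\eta$ with $O(\eta^{-2})$ rows. We know of no earlier tight bound for NMF coresets with $k\ge3$.

**Sketches.** Points in convex position yield one-pass lower bounds for one-sided losses, such as the logistic and hinge losses [16, 2]. We borrow that idea. Our setting needs more, because the solver chooses its own halfspaces and the coreset may depend on the whole input.

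**NMF.** The closest result is due to Moitra [15]. He constructs $3n\times3n$ matrices of non-negative rank at least four in which every set of fewer than $n$ rows has non-negative rank at most three. His example has a growing number of columns and concerns exact factorization. Like him, we use a continuous family of candidate simplices. Our example has four columns when $k=3$, which is the minimum possible. For every $k\ge3$, it also attains the optimal trade-off between size and error, up to logarithmic factors.

### 1.3 Our results

For $k\ge2$, write
$$\tau=\frac{k-2}{k-2+2z}.$$
Let $d_3=4$, and let $d_k=k^2-2k+3$ for $k\ge4$.

**Relative error stops at rank two.** If $3\le k<d$, then every finite ratio $\alpha$ requires weak coresets of $\Omega(n)$ rows and streaming memory $\Omega(n/\ell)$ (Theorem 4.2). If $k\le2$, and $n$, $d$ and the integer entries are at most $N$, then $O(\varepsilon^{-4}\log^3(N/\varepsilon))$ rows suffice for ratio $1+\varepsilon$ (Corollary 5.4). The remaining case $k\ge d$ is trivial.

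**Lower bound with additive error.** If $k\ge3$ and $d\ge d_k$, then weak $(\alpha,\eta)$-coresets need $\Omega(\min\{n,\eta^{-\tau}\})$ rows, for every finite $\alpha$. Streaming algorithms need that many bits divided by $\ell$, whatever summary or post-processing they use (Theorem 4.1).

**Matching coreset.** For $k\ge2$ and all $n,d$, there are strong coresets of size $O(\eta^{-\tau}\varepsilon^{-4}\log^3\frac{2}{\varepsilon\eta})$. They can be maintained in one pass with a polylogarithmic overhead (Theorem 5.3). For the Frobenius norm, the optimal exponents in ranks $2,3,4,5$ are therefore $0,\frac15,\frac13,\frac37$.

### 1.4 Overview and organization

Section 2 gives the tools and the idea of the example. Section 3 constructs it, and Section 4 derives the lower bounds. Section 5 gives the matching coreset, and Section 6 concludes.

## 2. CORESETS AND NESTED CONES

### 2.1 Tools

We use two published results.

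FACT 2.1 ([11, 17]). *Two players hold sets $X,Y\subseteq[m]$ with $|X\cap Y|\le1$. Deciding with probability $2/3$ whether the sets intersect takes $\Omega(m)$ bits of communication, in any number of rounds.*

FACT 2.2 ([8, 1]). *Let $k\ge2$ and $0<h\le1$. Every finite $X\subset[-1,1]^{k-1}$ has a subset $Y$ of size $O(h^{-(k-2)/2})$ such that each point of $X$ is within distance $h$ of $\mathrm{conv}(Y)$.*

We call such a subset an *$h$-kernel*.

We may always rescale the non-zero rows of $H$ to unit length. Their inner products are non-negative, so $\|\lambda H\|\ge\|\lambda\|$ for every $\lambda\ge0$ supported on them. With this normalization,
$$\text{the point of }\mathrm{cone}(H)\text{ nearest to }a\text{ is }\lambda H\text{ for some }\lambda\ge0\text{ with }\|\lambda\|\le\|a\|. \tag{2}$$

### 2.2 Novel approach: a simplex that rolls

Let $A=W_0H_0$ have rank $k$. Its other factorizations of inner dimension $k$ have the form $(W_0G^{-1})(GH_0)$. Projectively, $G$ describes a simplex. The condition $GH_0\ge0$ keeps its vertices inside an outer polytope, and $W_0G^{-1}\ge0$ says that it contains the data [6, 21].

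We design constantly many constraints under which one facet can tilt in all $k-2$ directions, but cannot move away from a certain strictly convex surface. Data points placed just outside that surface then block every position of the facet. Removing a small patch of points frees one position. Thus each patch is needed to exclude a different wrong solution.

With spacing $\rho$ there are about $\rho^{-(k-2)}$ patches, and a blocked facet misses some point by about $\rho^2$. This gives $\eta\approx\rho^{2z+k-2}$, and hence the exponent $\tau$.

The design uses a second-order stress argument in the spirit of Connelly and Whiteley [7]. Rigidity theory was applied to NMF by Krone and Kubjas [12].

## 3. THE HARD EXAMPLE

Throughout this section $k\ge3$. Coordinates of $\mathbb R^k$ are numbered $0,\dots,k-1$. For $j\ge1$, let $j^+$ be the successor of $j$ in the cycle $1,2,\dots,k-1,1$. The all-ones vector and matrix are $\mathbf 1$ and $J$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

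### 3.1 The constraints

Let $\theta>0$ be a small rational number. Define the $k\times k$ matrix $\Omega$ by $\Omega_{jj}=0$ for all $j$, by $\Omega_{j,j^+}=1$ for $j\ge1$, and by setting all other entries to $\theta$. Denote its $j$th row by $\Omega_j$.

DEFINITION 3.1. *The* outer vectors *of index $j\ge1$ are*
$$b_j=\Omega_j+\theta e_0+e_{j^+},\qquad b_{jl}=\Omega_j+e_l\quad(l\notin\{0,j,j^+\}).$$
*The only outer vector of index $0$ is $\Omega_0$. For $i\ge1$, the* inner vector *$w_i$ is the $i$th column of $\Omega$, written as a row.*

Each of these vectors vanishes at its own index and is positive elsewhere. For $j\ge1$,
$$b_j+\theta\sum_l b_{jl}=(2+\theta(k-3))\,\Omega_j. \tag{3}$$

Consider matrices $G=I+X$, where $X$ is small and has zero diagonal. Let $c(G)$ list the following numbers:

- $(Gb)_j$, for every $j$ and every outer vector $b$ of index $j$;
- $(w_iG^{-1})_i$, for every $i\ge1$.

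There are $q=(k-1)^2+1$ of them, and $c(I)=0$.

To describe facet $0$, put
$$g_j=\frac{(G^{-1})_{j0}}{(G^{-1})_{00}}\quad(j\ge1),\qquad s=\sum_{j\ge1}g_j .$$
Let $u$ be the orthogonal projection of $g$ on $E=\{y\in\mathbb R^{k-1}:\sum_j y_j=0\}$. We think of $u$ as the tilt of the facet and of $s$ as its offset. For $p=(\psi,\mathbf 1+y)$ with $y\in E$,
$$\frac{(pG^{-1})_0}{(G^{-1})_{00}}=\psi+s+\langle u,y\rangle. \tag{4}$$

LEMMA 3.2. *For a suitable $\theta$ and all sufficiently small $r>0$, the map $G\mapsto(u,c)$ is a diffeomorphism from a neighborhood $\mathcal N$ of $I$, among matrices with unit diagonal, onto $\{u\in E:\|u\|<r\}\times(-r,r)^q$. Write $s=\Phi(u,c)$ and $\varphi(u)=\Phi(u,0)$. Then:*

*(i) If $\delta\ge0$ and every entry of $c$ is at least $-\delta$, then $s\le\varphi(u)+O(\delta)$.*

*(ii) We have $\varphi(0)=0$ and $\nabla\varphi(0)=0$. There are constants $\kappa_1,\kappa_2>0$ such that*
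$$D(u,v):=\varphi(u)-\varphi(v)-\langle\nabla\varphi(v),u-v\rangle$$
*lies between $\kappa_1\|u-v\|^2$ and $\kappa_2\|u-v\|^2$.*

**Proof.** We first compute the kernel of the derivative of $c$ at $I$. By (3), the outer constraints of index $j\ge1$ force $X_{jl}=0$ for $l\notin\{0,j,j^+\}$, and $X_{j,j^+}=-\theta X_{j0}$. The linearized constraint of $w_{j^+}$ then reads $\theta X_{0,j^+}+X_{j,j^+}=0$. The outer constraint of index $0$ says that row $0$ of $X$ sums to zero.

Hence the kernel consists of the matrices $X(x)$, for $x\in E$, with entries
$$X_{j0}=x_j,\qquad X_{j,j^+}=-\theta x_j,\qquad X_{0,j^+}=x_j\qquad(j\ge1)$$
and zeros elsewhere. The derivative of $u$ in the direction $X(x)$ is $-x$, so the derivative of $(u,c)$ is injective. Since $(k-2)+q=k(k-1)$, it is bijective, and the inverse function theorem applies.

Next, $G+G^{-1}=2I+X^2+O(\|X\|^3)$. Take the inner product with $\Omega$, whose diagonal is zero. By (3), $\langle\Omega,G\rangle$ is a combination of all the outer constraints with positive coefficients. Summing by columns shows that $\langle\Omega,G^{-1}\rangle$ is the sum of the inner constraints plus $\theta s(G^{-1})_{00}$. Thus, for constants $\mu_t>0$,
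$$\theta s\,(G^{-1})_{00}+\sum_t\mu_tc_t=\langle\Omega,X^2\rangle+O(\|X\|^3). \tag{5}$$

At the origin, (5) gives $\partial\Phi/\partial c_t=-\mu_t/\theta$. For small $r$, these derivatives remain negative and bounded. Integrating along the segment from $(u,0)$ to $(u,c)$ proves (i).

When $c=0$ we have $X=X(-u)+O(\|u\|^2)$. So (5) gives
$$\varphi(u)=\theta^{-1}\langle\Omega,X(u)^2\rangle+O(\|u\|^3).$$
The quadratic form $\langle\Omega,X(u)^2\rangle$ depends continuously on $\theta$. At $\theta=0$ it equals $\sum_{j\ge1}X_{j0}X_{0,j^+}=\|u\|^2$. Fix a rational $\theta>0$ for which it is positive definite. Then the Hessian of $\varphi$ is positive definite near $0$, and (ii) follows from Taylor's theorem. □

We fix $r$ so small that $\|\nabla\varphi\|\le1/2$ and that $\|G^{-1}-I\|\le1/2$ on $\mathcal N$.

### 3.2 Excluding distant factorizations

Lemma 3.2 is local, so we add a few rows and columns that force every good solution to be near $I$.

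For $\sigma\ge0$, let $H_\sigma$ be the matrix whose columns are the outer vectors together with:

- $e_0+\sigma\mathbf 1$, if $k=3$;
- $e_j+\sigma\mathbf 1$ for all $j$, if $k\ge4$.

It has $d_k$ columns, and its rank is $k$ for small $\sigma$.

LEMMA 3.3. *For every $\nu>0$, the following holds for all sufficiently small $\sigma>0$. Let $H\ge0$ have $k$ rows, and let every row of $(I+\sigma J)H_\sigma$ be within distance $\sigma$ of $\mathrm{cone}(H)$. Then, after permuting and positively rescaling the rows of $H$, the nearest points are the rows of $WH$ for some $W$ with $\|W-I\|\le\nu$.*

**Proof.** We first show that if $H_0=WH$, with $W,H\ge0$ and $W$ square, then $W$ is a permutation matrix times a positive diagonal matrix. Every column of $H_0$ is a non-negative combination of the columns of $W$. For $k\ge4$, all the $e_j$ are columns of $H_0$, and the claim follows.

For $k=3$, the columns of $H_0$ are positive multiples of
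$$e_0,\qquad \theta e_0+e_1,\qquad \theta e_0+e_2,\qquad e_1+e_2 .$$
The first three force the columns of $W$ to be $e_0$, $t_1e_0+e_1$ and $t_2e_0+e_2$, up to order and scaling. The fourth forces $t_1=t_2=0$.

Now suppose that the lemma fails along a sequence $\sigma\to0$. Normalize $H$ and choose $W$ by (2). Both matrices are bounded, so a subsequence converges to a factorization $H_0=W^*H^*$. By the claim, replacing $(W,H)$ by $(W(W^*)^{-1},W^*H)$ only permutes and rescales the rows of $H$. After this replacement $W\to I$, a contradiction. □

Fix $\nu$, and then a rational $\sigma>0$, so small that the following also holds. Whenever $\|W-I\|\le\nu$, the matrix $W^{-1}(I+\sigma J)$ is close enough to $I$ that rescaling its rows to unit diagonal puts it in $\mathcal N$.

### 3.3 The matrix

Let $\rho>0$ be small. Let $\Gamma$ be a maximal $\rho$-separated subset of $\{v\in E:\|v\|<r\}$, so $|\Gamma|=O(\rho^{-(k-2)})$. With $\beta=\kappa_2+2$, define
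$$p_v=\bigl(D(0,v)-\beta\rho^2,\ \mathbf 1-\nabla\varphi(v)\bigr),\qquad v\in\Gamma .$$
Round the entries of each $p_v$ to multiples of $1/M$, for a sufficiently large integer $M=O(\rho^{-2})$. By (4), for every $G\in\mathcal N$,
$$\frac{(p_vG^{-1})_0}{(G^{-1})_{00}}=s-\varphi(u)+D(u,v)-\beta\rho^2+\xi,\qquad|\xi|\le\rho^2, \tag{6}$$
where $\xi$ accounts for the rounding.

The matrix $P$ has rows $pH_\sigma$, where $p$ ranges over the rows of $I+\sigma J$, the inner vectors $w_i$, and the points $p_v$.

These rows have norm $O(1)$, and they are non-negative for small $\rho$. Only $p_v$ needs checking. Its coordinate $0$ is at least $-O(\rho^2)$, and its other coordinates are at least $1/3$. Every column of $H_\sigma$ has a positive entry outside coordinate $0$, so $p_vH_\sigma>0$.

THEOREM 3.4. *For every $k\ge3$ and $m\ge1$, there is a non-negative matrix $P$ with $d_k$ columns and $O(m)$ rows, each of norm $O(1)$. Its entries are rational with a common denominator $O(m^2)$. It contains $m$ disjoint sets of rows, called* patches, *such that:*

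*(i) For each $i\in[m]$, there is a non-negative $k\times d_k$ matrix $H^{(i)}$ whose cone contains all rows of $P$ outside patch $i$.*

*(ii) For every non-negative $k\times d_k$ matrix $H$, some row of $P$ is at distance at least $\delta_m=\Omega(m^{-2/(k-2)})$ from $\mathrm{cone}(H)$.*

**Proof of (i).** Let $G_u\in\mathcal N$ have coordinates $(u,0)$. The zero entries of $H_\sigma$ and of the vectors $w_i$ are exactly those tracked by $c$, and they remain zero in $G_uH_\sigma$ and $w_iG_u^{-1}$. By continuity, there is a constant $r'\in(0,r)$, independent of $\rho$, such that $\|u\|\le r'$ implies
$$G_uH_\sigma\ge0,\qquad w_iG_u^{-1}\ge0,\qquad (I+\sigma J)G_u^{-1}\ge0,\qquad (p_vG_u^{-1})_j>0\ \ (j\ge1).$$
Let $K=\sqrt{(\beta+1)/\kappa_1}$. By (6), we also have $(p_vG_u^{-1})_0\ge0$ whenever $\|u-v\|\ge K\rho$.

Take $\rho$ to be a sufficiently small constant times $m^{-1/(k-2)}$. Then $|\Gamma|=O(m)$, and the ball of radius $r'$ in $E$ contains points $u_1,\dots,u_m$ at mutual distances at least $2K\rho$. Let patch $i$ consist of the rows $p_vH_\sigma$ with $\|v-u_i\|<K\rho$, and let $H^{(i)}=G_{u_i}H_\sigma$. The identity $pH_\sigma=(pG_{u_i}^{-1})H^{(i)}$ proves (i).

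**Proof of (ii).** Suppose that all rows of $P$ are within distance $\delta$ of $\mathrm{cone}(H)$. We show that $\delta=\Omega(\rho^2)$. We may assume that $\delta$ is below a small constant, and in particular that $\delta\le\sigma$.

Lemma 3.3 gives $WH=(I+\sigma J)H_\sigma+O(\delta)$. Multiply by $W^{-1}$ and rescale the rows of $H$ to obtain
$$H=GH_\sigma+O(\delta),\qquad G\in\mathcal N .$$
Since $H\ge0$, all entries of $GH_\sigma$ are at least $-O(\delta)$.

Each row of $P$ satisfies $pH_\sigma=\lambda H+O(\delta)$ for some $\lambda\ge0$. Multiplying by a fixed right inverse of $H_\sigma$ gives
$$p=\lambda G+O(\delta(1+\|\lambda\|)).$$
Therefore $\|\lambda\|=O(1)$, and all entries of $pG^{-1}$ are at least $-O(\delta)$.

In particular, all entries of $c(G)$ are at least $-O(\delta)$. Lemma 3.2(i) yields $s\le\varphi(u)+O(\delta)$. By the maximality of $\Gamma$, some $v\in\Gamma$ has $\|u-v\|\le\rho$. For this $v$, equation (6) gives
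$$-O(\delta)\le O(\delta)+(\kappa_2-\beta+1)\rho^2=O(\delta)-\rho^2 .$$
Hence $\delta=\Omega(\rho^2)=\Omega(m^{-2/(k-2)})$. □

## 4. LOWER BOUNDS

All our guarantees are invariant under scaling. The hard inputs below may therefore be taken to have integer entries of size $O(n^2)$. Zero rows and columns can be added freely.

THEOREM 4.1. *Let $k\ge3$, $d\ge d_k$, $1\le\alpha<\infty$ and $\eta\ge0$. Suppose that $m_*=\min\{n,\eta^{-\tau}\}$ exceeds a sufficiently large constant, where $m_*=n$ if $\eta=0$. Then:*

*(i) For some non-negative $n\times d$ matrix, every weak $(\alpha,\eta)$-coreset has $\Omega(m_*)$ rows.*

*(ii) Every randomized $\ell$-pass algorithm that outputs an $(\alpha,\eta)$-approximation uses $\Omega(m_*/\ell)$ bits.*

**Proof.** Apply Theorem 3.4 with $m$ a small constant times $m_*$. Two copies of $P$ then have at most $n$ rows. Moreover $\mathrm{mass}(P)=O(m)$ and $1+2z/(k-2)=1/\tau$, so
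$$2\eta\cdot\mathrm{mass}(P)<\delta_m^z. \tag{7}$$

*(i)* Let $A$ be $P$ without patch $1$, so $\mathrm{opt}(A)=0$. A subset $C$ of fewer than $m-1$ rows avoids some patch $i\ne1$. Then $H^{(i)}$ has cost zero on $C$, whatever the weights, and is optimal for $C$.

By Theorem 3.4(ii), some row of $P$ is at distance at least $\delta_m$ from $\mathrm{cone}(H^{(i)})$. That row lies in patch $i$, and hence in $A$. By (7), $H^{(i)}$ is not an $(\alpha,\eta)$-approximation for $A$.

*(ii)* We reduce from Fact 2.1. Alice takes $P$ and replaces the patches indexed by $X$ with zero rows. Bob does the same with $Y$. They simulate the algorithm on the concatenation $A$, exchanging its memory $2\ell-1$ times.

If $X\cap Y=\{i\}$, then the non-zero rows of $A$ are precisely the rows of $P$ outside patch $i$. So $\mathrm{opt}(A)=0$. By (7), a correct output $H$ has all these rows at distance less than $\delta_m$ from its cone. A row of $P$ at distance at least $\delta_m$ exists, and it must belong to patch $i$.

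Bob therefore finds such a row of $P$. If it belongs to a patch, the players spend $O(\log m)$ bits to test whether its index lies in $X\cap Y$. They answer "intersecting" only when this test succeeds, so they never err on disjoint sets. Fact 2.1 gives the bound. □

For relative error, the four-column example settles all ranks and dimensions. The streaming bound even tolerates extra factors.

THEOREM 4.2. *Let $3\le k<d$ and $1\le\alpha<\infty$, and put $j=\min\{\lfloor k/3\rfloor,d-k\}$.*

*(i) Weak $(\alpha,0)$-coresets need $\Omega(n)$ rows in the worst case.*

*(ii) A randomized $\ell$-pass algorithm that finds $H\ge0$ with $\mathrm{cost}(A,H)\le\alpha\cdot\mathrm{opt}(A)$ needs $\Omega(n/\ell)$ bits. This holds even if $H$ may have $k+j-1$ rows while $\mathrm{opt}$ refers to $k$ rows.*

**Proof.** *(i)* Take the rank-three instance of Theorem 4.1(i) and form its direct sum with $I_{k-3}$. Its optimum is zero. If $C$ avoids a patch $i\ne1$, then $H^{(i)}\oplus I_{k-3}$ has cost zero on $C$ and positive cost on the input.

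*(ii)* Take the direct sum of $I_{k-3j}$ and $j$ copies of the rank-three instance of Theorem 4.1(ii), all built from the same $X$ and $Y$. This uses $k+j\le d$ columns.

If the sets intersect, the optimum is zero, so a correct $H$ has cost zero. By non-negativity, an input row can use only rows of $H$ that are supported in its own diagonal block. The identity takes at least $k-3j$ rows of $H$, which leaves at most $4j-1$. Some copy is therefore factored with at most three rows. Bob decodes from that copy as before. □

**Remark.** The hardness does not depend on the optimum being zero. In Theorem 4.1(ii), add a new coordinate and a single row of length $\zeta$ along it, where $\zeta^z=\delta_m^z/(2\alpha)$. We may assume $\delta_m\le1$. The input now has $k+1$ rows whose least singular value is $\Omega(\zeta)$, so $\mathrm{opt}=\Omega(\zeta^z)$. When the sets intersect, $\mathrm{opt}\le\zeta^z$, and the decoding works after the new coordinate is dropped. Thus, for constant $\alpha$, $d>d_k$ and $n\ge\eta^{-\tau}$, relative error needs $\Omega(\eta^{-\tau}/\ell)$ bits even under the promise $\mathrm{opt}(A)\ge\eta\cdot\mathrm{mass}(A)$.

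## 5. CORESET CONSTRUCTION

Let $k\ge2$ and $0<\eta\le1$. By adding zero columns we may assume $d\ge k$. We repeatedly discard a constant fraction of the rows, while protecting those of high sensitivity.

To describe one round, normalize $\mathrm{mass}(A)=1$ and put $L=\log_2(2n/\eta)$. Let $B$ be a $k$-dimensional subspace that minimizes $\sum_i r_i^z$, where $r_i=\mathrm{dist}(a_i,B)$. Write $\Pi_T$ for the orthogonal projection on a subspace $T$, and $f_H(x)=\mathrm{dist}(x,\mathrm{cone}(H))$. Every $\mathrm{cone}(H)$ lies in a $k$-dimensional subspace, so
$$\sum_i r_i^z\le\mathrm{cost}(A,H). \tag{8}$$

### 5.1 Sensitivities

The next lemma adapts the projection and peeling arguments of Varadarajan and Xiao [19, 20]. The choice of the kernel accuracy produces the exponent $\tau$.

LEMMA 5.1. *There are numbers $s_i\ge0$ with $\sum_i s_i=O(\eta^{-\tau}L^2)$ such that $f_H(a_i)^z\le s_i\Lambda(A,H)$ for all $i$ and $H$.*

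**Proof.** Identify $B$ isometrically with $\mathbb R^k$. Write $\Pi_Ba_i=t_ix_i$, where $t_i\ge0$ and $\|x_i\|_\infty=1$. Then $\sum_i t_i^z\le1$. The function $f=f_H$ is convex, positively homogeneous and 1-Lipschitz. By (8),
$$\sum_i f(t_ix_i)^z\le2^z\,\mathrm{cost}(A,H). \tag{9}$$

Also $f(a_i)^z\le2^z(f(t_ix_i)^z+r_i^z)$. By (8), the second term contributes $O(r_i^z/\sum_l r_l^z)$ to $s_i$, or nothing if all $r_l$ vanish. These contributions sum to $O(1)$. It remains to bound the first term.

Indices with $t_i^z\le\eta/n$ contribute $O(1/n)$ each. Group the other indices by a facet of the cube that contains $x_i$, and by the dyadic interval that contains $t_i$. There are $O(L)$ groups.

Set $h=\eta^{2/(k-2+2z)}$, so that
$$h^z/\eta=h^{-(k-2)/2}=\eta^{-\tau}.$$
Split each group into layers by repeatedly removing an $h$-kernel of what remains. By Fact 2.2, each layer has $O(\eta^{-\tau})$ points. Suppose that $x_i$ lies in layer $j$.

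- If $f(x_i)\le2h$, then $f(t_ix_i)^z\le(2h)^zt_i^z\le2^z\eta^{-\tau}t_i^z\,\Lambda(A,H)$.
- Otherwise, by convexity, each of the first $j$ layers has a point $x$ with $f(x)\ge f(x_i)-h\ge f(x_i)/2$. Its scale factor is at least $t_i/2$. Hence (9) gives $f(t_ix_i)^z\le8^z\,\mathrm{cost}(A,H)/j$.

So index $i$ contributes $O(\eta^{-\tau}t_i^z+1/j)$. The first terms sum to $O(\eta^{-\tau})$, and the second terms sum to $O(\eta^{-\tau}L)$ in each group. □

### 5.2 Removing the dimension

As in [18, 9], we describe each query by a few input rows. A greedy selection of this kind is used for subspaces in [5].

LEMMA 5.2. *Let $n^{-1/4}\le\gamma\le1/10$. The non-negative $k\times d$ matrices can be divided into $\exp(O(L/\gamma^2))$ types such that, whenever $H$ and $H'$ have the same type,*
$$\sum_i|f_H(a_i)^z-f_{H'}(a_i)^z|=O(\gamma)\,\Lambda(A,H).$$

**Proof.** Normalize $H$ as in (2). Let $U$ be the projection of its row space on $B^\perp$, so $\dim U\le k$.

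Start with $T=B$, and write $y_i=a_i-\Pi_Ta_i$. While some row has $\|\Pi_Uy_i\|>\gamma\|y_i\|$, extend $T$ by the first such row. The added unit directions are orthonormal, and each has squared projection more than $\gamma^2$ on $U$. So there are at most $k/\gamma^2$ steps.

For the final $T$ and $x\in\mathrm{cone}(H)$, let
$$F=(\|\Pi_Ta_i-x\|^2+\|y_i\|^2)^{1/2}.$$
Then $\|a_i-x\|^2=F^2-2\langle y_i,x\rangle$. Since $y_i\perp B$ and $x-\Pi_Bx\in U$,
$$|\langle y_i,x\rangle|\le\gamma\|y_i\|\,\|x-\Pi_Bx\|\le\gamma F(F+r_i).$$
Hence $\bigl|\|a_i-x\|-F\bigr|\le2\gamma(F+r_i)$. Minimizing over $x$ gives
$$|f_H(a_i)-\tilde f_i|\le2\gamma(\tilde f_i+r_i),\qquad \tilde f_i:=\bigl(f_H(\Pi_Ta_i)^2+\|y_i\|^2\bigr)^{1/2}. \tag{10}$$

The type of $H$ consists of:

- the list of rows added to $T$;
- the coordinates of the rows of $H\Pi_T$ in a fixed orthonormal basis of $T$;
- the entries of $HH^T$.

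The last two items are rounded to multiples of $\gamma^3\eta^2$. This gives the stated number of types.

By (2), for $y\in T$,
$$f_H(y)^2=\min_{\lambda\ge0,\ \|\lambda\|\le\|y\|}\bigl(\|y\|^2-2\langle y,\lambda H\Pi_T\rangle+\lambda HH^T\lambda^T\bigr).$$
Since $\dim T=O(\gamma^{-2})$, this value varies by $O(\gamma^2\eta^2\|y\|^2)$ within a type. Thus $\tilde f_i$ varies by $O(\gamma\eta\|a_i\|)$. Together with (10), this gives
$$|f_H(a_i)-f_{H'}(a_i)|=O(\gamma)\bigl(f_H(a_i)+r_i+\eta\|a_i\|\bigr).$$
The $z$th powers therefore differ by $O(\gamma)(f_H(a_i)^z+r_i^z+\eta\|a_i\|^z)$. Sum over $i$ and use (8). □

### 5.3 The algorithm

The dependence on $n$ disappears by iteration, as in [4].

---
**Algorithm 1** CONECORESET$(A,\varepsilon,\eta)$

**Input:** A non-negative matrix $A$, $\varepsilon\in(0,1/3]$ and $\eta\in(0,1]$.
**Output:** A weighted subset of the rows of $A$.

1. Set $n_*=C_0\,\eta^{-\tau}\varepsilon^{-4}\log^3\frac2{\varepsilon\eta}$, for a large constant $C_0$.
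2. If the current number $n$ of rows is at most $n_*$, return them.
3. Compute the numbers $s_i$ of Lemma 5.1 for the current rows. Let $S=\sum_i s_i$.
4. Keep each row with $s_i>4S/n$ unchanged.
5. For every other row independently, either delete it or double its weight, each with probability $1/2$.
6. Go to Step 2.

---

THEOREM 5.3. *Let $k\ge2$, $\varepsilon\in(0,1/3]$ and $\eta\in(0,1]$.*

*(i) With positive probability, Algorithm 1 returns a strong $(\varepsilon,\eta)$-coreset of size $O(\eta^{-\tau}\varepsilon^{-4}\log^3\frac2{\varepsilon\eta})$.*

*(ii) Such a coreset can be computed in one pass while storing $\eta^{-\tau}\varepsilon^{-4}\,\mathrm{polylog}(n/(\varepsilon\eta))$ weighted input rows.*

**Proof of (i).** Consider a round with $n>n_*$ rows, and set
$$\gamma=\gamma(n)=(\eta^{-\tau}L^3/n)^{1/4}.$$
For large $C_0$, this is in the range of Lemma 5.2.

For a fixed $H$, the change in cost is a sum of the terms $f_H(a_i)^z$ from Step 5, with independent random signs. By Lemma 5.1, the squares of these terms sum to at most $(4S/n)\Lambda(A,H)^2$. Apply Hoeffding's inequality and a union bound to one representative of each type. With probability at least $9/10$, the cost of every representative changes by
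$$O\Bigl(\sqrt{(S/n)\cdot L/\gamma^2}\Bigr)\Lambda(A,H)=O(\gamma)\,\Lambda(A,H).$$
Lemma 5.2 extends this bound to all $H$.

Fewer than $n/4$ rows are protected in Step 4. So, with probability at least $9/10$, at most $7n/8$ rows survive. Suppose that both events occur in every round.

Taking $H=0$ shows that the mass changes by a factor $1\pm O(\gamma)$ in each round. The same therefore holds for $\Lambda(\cdot,H)$. For $n\ge n_*$ we have $\gamma(n)=O(\gamma(n_*)(n_*/n)^{1/8})$. The sizes decrease geometrically, so the values of $\gamma$ sum to $O(\gamma(n_*))$. For large $C_0$ this is a sufficiently small multiple of $\varepsilon$, which proves (1).

**Proof of (ii).** Guarantee (1) is preserved under unions. As in the last paragraph, successive reductions add their errors up to a constant factor. Use merge-and-reduce [10] with accuracy $\Theta(\varepsilon/\log n)$, selecting a successful outcome of Algorithm 1 at each reduction. Only $O(\log n)$ coresets are stored at any time. The weights are powers of two with polylogarithmic exponents. A final reduction gives the size in (i). □

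For fixed $d\ge d_k$ and $\varepsilon$, and integer entries of polynomial size, this matches Theorem 4.1(ii) in bits up to polylogarithmic factors. Thus a constant number of additional passes does not improve the exponent.

COROLLARY 5.4. *Let $k\le2$ and $N\ge2$. Suppose that $n,d\le N$ and that the entries of $A$ lie in $\{0,\dots,N\}$. Then $A$ has a weak $(1+\varepsilon,0)$-coreset of size $O(\varepsilon^{-4}\log^3(N/\varepsilon))$. One can be found in one pass while storing $\varepsilon^{-4}\,\mathrm{polylog}(N/\varepsilon)$ rows.*

**Proof.** If $\mathrm{rank}(A)\le k$, then the rows generate a pointed cone of dimension at most two. At most $k$ extreme rows generate this cone, and they form an exact weak coreset. They can be maintained in a stream until the rank exceeds $k$.

Otherwise some $k+1$ rows have a Gram determinant of at least $1$. Their least singular value is at least $N^{-O(1)}$, so $\mathrm{opt}(A)\ge N^{-O(1)}\mathrm{mass}(A)$. Apply Theorem 5.3 in rank two, where $\tau=0$, with accuracy $\varepsilon/6$ and $\eta=\varepsilon N^{-O(1)}$. This also covers $k=1$, because $H$ may have a zero row. In a stream, run both procedures in parallel. □

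## 6. CONCLUSION

The coreset approach of [9] extends from rank one to rank two, with polylogarithmic size on bounded integer inputs. With relative error it extends no further, since rank three requires linear size even on four columns. With a fixed ratio and an additive error $\eta$, the right size is $\eta^{-(k-2)/(k-2+2z)}$ up to logarithmic factors, for fixed $k\ge3$, fixed $z$ and $d\ge d_k$.

We have not optimized the dependence on $\varepsilon$, the constants that depend on $k$, or the running time. It also remains open how many extra factors make relative error possible in one pass with sublinear memory. Theorem 4.2 shows that at least $\lfloor k/3\rfloor$ are needed when $d\ge4k/3$.
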